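# A Complete Graphical Criterion for Sequential Adjustment with Arbitrary Policies, Conditioning Sets and Data Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Park and Lee (2024) proposed a graphical criterion for deciding when the g-formula equals a causal effect. It requires that the intervention be static, that each factor condition on the whole history, and that all factors come from one observational distribution. We remove all three restrictions. Our *cancellation criterion* unfolds a candidate formula into a graph and applies two deletion rules. The formula is correct in every model of the given causal graph if and only if nothing remains, and this can be checked in polynomial time. The criterion covers dynamic and natural-value policies, limited-memory g-formulas, inverse probability weighting, and formulas that combine populations and experiments. We also characterize when two such formulas agree. For time-ordered covariates with full history, the criterion amounts to one d-separation per treatment. With limited memory, we exhibit an invalid formula that is correct in every linear Gaussian model.

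## 1 Introduction

Adjustment expresses a causal effect as a sum of products of conditional probabilities. For the formula $\sum_{\mathbf z}P(y\mid x,\mathbf z)P(\mathbf z)$, the adjustment criterion (AC) of Shpitser et al. (2010) says exactly when this is correct. For the g-formula (Robins, 1986), the sequential back-door criteria SBD (Pearl and Robins, 1995) and mSBD (Jung et al., 2020) are sufficient. The main theorem of Jung, Park and Lee (2024) asserts that their sequential adjustment criterion (SAC) is necessary and sufficient.

Many longitudinal analyses use other formulas. Treatment may follow a policy that reads past covariates (Dawid and Didelez, 2010), or the treatment a subject would naturally have received (Richardson and Robins, 2013; Díaz et al., 2026). Regressions and weights may use only part of the history, and different factors may be estimated in different studies. Jung, Tian and Bareinboim (2024) develop estimators for a broad class of such formulas.

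Exact validity criteria have been found one formula at a time, most recently for the front-door formula (Freni et al., 2026b) and the napkin formula (arXiv:2612.42691). Freni et al. (2026a) pose the general verification problem, solve it relative to parametric families, and leave the nonparametric case open. Tikka (2026) gives a nonparametric test that is sufficient but not necessary. Tikka and Karvanen (2017) and Lodato et al. (2026) give sound simplification procedures. Table 1 compares the closest methods with ours.

**Table 1: Scope of validity tests**

| Method | Dynamic policies | Arbitrary conditioning sets | Several sources | Exact for the given graph |
|---|---|---|---|---|
| AC | ✗ | ✗ | ✗ | ✓ |
| SBD, mSBD | ✗ | ✗ | ✗ | sufficient |
| SAC | ✗ | ✗ | ✗ | see Prop. 1 |
| Dawid and Didelez (2010) | ✓ | ✗ | ✗ | sufficiency shown |
| Freni et al. (2026a) | ✗ | ✓ | ✗ | within a parametric family |
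| Tikka (2026) | ✗ | ✓ | ✓ | sufficient |
| Cancellation (this paper) | ✓ | ✓ | ✓ | ✓ |

We make three contributions.

1. We give a sound and complete polynomial-time graphical criterion for the whole class of formulas in Def. 1 (Thm. 1), and a complete criterion for equality of two of them (Thm. 2).
2. For time-ordered g-formulas under dynamic and natural-value policies, we show that one d-separation per treatment is necessary as well as sufficient, already for binary or linear Gaussian models (Thm. 3).
3. We show that linear Gaussian validity does not imply validity in general (Prop. 2). Freni et al. (2026b) prove this implication for the front-door formula and leave other formulas open.

Proofs not given in the text appear in Sec. A.

## 2 Preliminaries

**Graphs.** The causal graph $\mathcal G$ is a directed acyclic graph (DAG) with observed and latent vertices. A bidirected edge stands for a latent parent of its two endpoints; Prop. 3 shows that this convention loses nothing. Each vertex counts as its own ancestor and descendant.

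**Regimes and Models.** Each vertex of $\mathcal G$ names a *type*, which stands for its state space. A *mechanism* is a symbol $f(v_0\mid v_1,\dots,v_k)$ with a prescribed type for its *head* $v_0$ and for each *tail* $v_i$. A *regime* is a DAG in which each vertex has a type and a mechanism, with that vertex as head and its parents as tails. No mechanism occurs twice in one regime, but different regimes may share mechanisms.

A *model* assigns a finite state space to each type and a strictly positive conditional probability table to each mechanism. The law $P_r$ of regime $r$ is the product of its tables. The following regimes are of interest.

- The observational regime is $\mathcal G$, with mechanisms $f_V$ and law $P$.
- An experiment on $\mathbf X$ gives these vertices new mechanisms without tails. Then $P(\mathbf y\mid\mathrm{do}(\mathbf x),\mathbf c)=P_r(\mathbf y\mid\mathbf x,\mathbf c)$.
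- A policy splits a treatment into two vertices of the same type. The natural value $X^*$ keeps the parents and the mechanism $f_X$. The assigned value $X$ keeps the children and receives a new mechanism $\pi(x\mid\mathbf s)$, whose tails may include natural values.
- Another population replaces the mechanisms that may differ there by new ones.

**Sequential Adjustment Criterion.** Jung, Park and Lee (2024) study the formula

$$\sum_{\mathbf z}\prod_{j=0}^mP(\mathbf z_{j+1},\mathbf y_j\mid\mathbf h_{j-1},x_j,\mathbf z_j),\tag{1}$$

where $\mathbf h_j$ lists the treatments, outcomes and covariates of index at most $j$. SAC assumes that $\mathbf Z_i$ contains no descendant of a later treatment. It requires one d-separation for each $i$. It also requires that $\mathbf Z_i$ contain no descendant of a vertex, other than $X_i$, on a directed path in $\mathcal G$ from $X_i$ to $\mathbf Y_i\cup\dots\cup\mathbf Y_m$.

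## 3 Limitations of Existing Criteria

We first define the formulas to be tested. A *slot* is a typed formal variable. Several slots, such as $x$ and $x'$, may have the same type.

**Definition 1 (Adjustment Formula).** An adjustment formula with free slots $\mathbf w$ and summed slots $\mathbf z$ is

$$\Psi(\mathbf w)=\sum_{\mathbf z}\prod_jP_{r_j}(\mathbf a_j)^{\epsilon_j},\qquad\epsilon_j\in\{1,-1\}.\tag{2}$$

The *term* $P_{r_j}(\mathbf a_j)$ is the marginal of a vertex set $\mathbf A_j$ of regime $r_j$, evaluated at distinct slots of the corresponding types. Each summed slot must occur in exactly one more numerator term than denominator terms.

A conditional probability is a ratio of two terms, and a policy is a conditional probability of its own regime. So Def. 1 includes every sum of a product of conditionals and policies in which each summed slot stands left of the bar exactly once. Eq. (1), its limited-memory versions and the front-door formula are examples. The summand may also be multiplied by weights $P_r(\mathbf a\mid\mathbf c)/P_{r'}(\mathbf a\mid\mathbf c')$, or by $1/P_r(\mathbf x\mid\mathbf c)$ with $\mathbf x$ free.

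**Definition 2 (Validity).** A *target* is a conditional $T=P_r(\mathbf y\mid\mathbf c)$ of some regime, evaluated at free slots. The formula $\Psi$ is *valid* for $T$ if $\Psi=T$ in every model, for all values of $\mathbf w$.

Policies are mechanisms, so validity refers to all policies with the specified inputs. Note that $\Psi/T$ is again an adjustment formula.

### 3.1 Limitation of SAC

The completeness lemma of Jung, Park and Lee (2024, Lemma S.2) produces *some* graph in which a violation of SAC is harmful. As stated, SAC is not necessary in each given graph.

**Proposition 1.** *There is a graph in which Eq. (1) is valid for $P(y\mid\mathrm{do}(\mathbf x))$ and SAC fails.*

Take $X_1\to Z\to X_2\to Y$, with $\mathbf Z_1=\{Z\}$ and $\mathbf Z_2=\emptyset$. SAC fails because $Z$ lies on a directed path from $X_1$ to $Y$. Yet $\sum_zP(z)P(y\mid x_1,z,x_2)=P(y\mid x_2)$, which is the causal effect.

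The larger limitation is scope, since a verdict on Eq. (1) does not transfer to nearby formulas. Consider the following graph, after Pearl and Robins (1995), with $U_1,U_2$ latent:

$$X_1\to Z\to X_2\to Y,\qquad X_1\to X_2,\qquad X_1\to Y,\qquad X_1\leftarrow U_1\to Z\leftarrow U_2\to Y.$$

The formula

$$\sum_zP(z\mid x_1)P(y\mid x_1,z,x_2)\tag{3}$$

is valid for $P(y\mid\mathrm{do}(x_1,x_2))$. Sec. 4 shows that its analogue for a policy $\pi(x_2\mid z)$ is invalid. It also shows that Eq. (3) becomes invalid if $P(z\mid x_1)$ is replaced by the experimental quantity $P(z\mid\mathrm{do}(x_1))$.

### 3.2 Limitation of Parametric Verification

One may try to verify a formula by evaluating it in random linear Gaussian models (Freni et al., 2026a). This can accept an invalid formula with probability one.

**Proposition 2.** *There is a sum of a product of observational conditionals, with one slot per vertex, that equals $P(y\mid\mathrm{do}(x))$ in every linear Gaussian model of its graph but is not valid.*

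Take the edges $W_i\to M_i$, $W_i\to N_i$, $W_i\to X$ and $W_i\to Y$ for $i=1,2$, together with $M_1\to N_2$, $M_2\to N_1$ and $X\to Y$. Consider

$$\sum_{\mathbf m,\mathbf n,w_1,w_2}P(m_1,m_2,n_1,n_2)\,P(w_1\mid m_2,n_1)\,P(w_2\mid m_1,n_2)\,P(y\mid x,w_1,w_2).\tag{4}$$

In a linear Gaussian model, let $R_1$ be $N_1$ minus the term in $M_2$ of its structural equation, and define $R_2$ symmetrically. The pair $(W_1,R_1)$ is independent of $M_2$, so $P(w_1\mid m_2,n_1)=P(w_1\mid r_1)$. The same holds for $W_2$. Since $R_1$ and $R_2$ are independent, integrating out $\mathbf m,\mathbf n$ leaves $P(w_1)P(w_2)P(y\mid x,w_1,w_2)$. Thus Eq. (4) is the causal effect.

Now let $W_1,W_2,X$ be independent fair bits, and set $M_i=W_i$, $N_1=W_1M_2$, $N_2=W_2M_1$ and $Y=W_1W_2$. The causal effect at $y=1$ is $1/4$. In Eq. (4), $\mathbf m=(1,1)$ contributes $1/4$, $\mathbf m=(0,0)$ contributes $1/16$, and the other values contribute nothing. The gap persists when every mechanism errs with a small positive probability.

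## 4 Cancellation Criterion

The criterion works on copies of ancestral subgraphs, glued along the slots of the formula.

**Definition 3 (Atoms and Cells).** An *atom* is a mechanism with distinct slots as its arguments. A multiset of atoms forms a factor graph on its slots. Given a set of *pinned* slots, link two atoms whenever they share an unpinned slot. The connected components are the *cells*. The unpinned slots of a cell form its *interior*, and its pinned slots form its *boundary*. Two cells *match* if a bijective renaming of interior slots turns one into the other.

The *value* of a cell is the product of its atoms, summed over its interior. An atom whose slots are all pinned is a cell by itself. Cells correspond to the c-components of a marginal (Tian and Pearl, 2002).

**Definition 4 (Unfolded Graph).** For each term of Eq. (2), give the vertices in $\mathbf A_j$ the slots $\mathbf a_j$, and give every other ancestor of $\mathbf A_j$ in $r_j$ a fresh slot used nowhere else. Form one atom from the mechanism of each ancestor. The *unfolded graph* is the pair $(\mathcal N,\mathcal D)$, where:

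- $\mathcal N$ is the multiset of atoms of all numerator terms;
- $\mathcal D$ is the multiset of cells of all denominator terms, formed with $\mathbf a_j$ pinned.

A slot of $\mathcal N$ is *pinned* if it is free or lies on the boundary of a cell currently in $\mathcal D$. The *numerator cells* are the cells of $\mathcal N$ for these pinned slots.

**Definition 5 (Cancellation Criterion).** Consider two operations.

- **Prune.** If an unpinned slot of $\mathcal N$ is not a tail of any atom, delete the atom of which it is the head.
- **Cancel.** If a numerator cell matches a cell of $\mathcal D$, delete both.

Pinned slots and numerator cells are recomputed after each step. A *reduced graph* of a formula is obtained by applying the operations until neither applies. We say that $\Psi$ satisfies the *cancellation criterion* for $T$ if $\Psi/T$ has an empty reduced graph.

Pruning is barren-node removal (Shachter, 1986). Our main result is that these two operations account for every valid formula.

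**Theorem 1 (Soundness and Completeness).** *For any regimes, adjustment formula $\Psi$ and target $T$, the following are equivalent:*

1. *$\Psi$ is valid for $T$.*
2. *$\Psi$ satisfies the cancellation criterion for $T$.*
3. *Every reduced graph of $\Psi/T$ is empty.*

*The criterion can be checked in time $O(n^3)$, where $n$ is the number of terms of $\Psi/T$ times the size of the largest regime. If it fails, then for all sufficiently large state spaces, $\Psi\ne T$ in Lebesgue-almost every model.*

To illustrate, unfold Eq. (3) divided by its target. The atoms for $f_{X_2}$ and for the randomized treatments cancel at once. The remaining denominator cells are

$$\begin{aligned}\alpha&=\{f_{U_1}(u_1),\ f_{U_2}(u_2),\ f_{X_1}(x_1\mid u_1),\ f_Z(z\mid x_1,u_1,u_2)\},\\ \beta&=\{f_{U_1}(u),\ f_{X_1}(x_1\mid u)\},\\ \gamma&=\{f_{U_2}(u'),\ f_Y(y\mid x_1,x_2,u')\}.\end{aligned}$$

The numerator consists of one copy of $\alpha$, and a second copy with $f_Y$ attached. Cancelling $\alpha$ unpins $z$, so $f_Z$ can be pruned from the second copy. That copy then splits into $\beta$ and $\gamma$, and both cancel. Hence Eq. (3) is valid.

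Under a policy $\pi(x_2\mid z)$, the slot $z$ remains a tail. The second copy cannot split, so $\beta$ survives. If instead $P(z\mid\mathrm{do}(x_1))$ replaces $P(z\mid x_1)$, the first copy lacks $f_{X_1}$, so $\alpha$ survives. Both variants are therefore invalid.

Thm. 1 decides Eq. (1) for every ordering and partition of the treatments, covariates and outcomes. It also applies to structural causal models (SCMs) with general exogenous variables.

**Proposition 3 (General Latent Structure).** *Let $\mathcal G$ come from a graph with bidirected edges. Suppose the regimes arise from experiments, policies and changes of structural functions, and that $\Psi$ and $T$ mention no latent vertex. Consider any SCM with finite observed state spaces in which disjoint vertex sets joined by no bidirected edge have independent exogenous variables. If $\Psi$ is valid for $T$, then $\Psi=T$ in this SCM whenever all denominators are positive.*

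### 4.1 Comparing Two Formulas

Reduced graphs also determine when two formulas agree, whether or not they are valid. Pearl and Paz (2014) studied this question for static adjustment sets.

**Theorem 2 (Equivalence).** *Two adjustment formulas agree in every model if and only if their reduced graphs coincide after a bijective renaming of non-free slots.*

In particular, a ratio $\Psi_1/\Psi_2$, such as the napkin formula, equals $T$ exactly when $\Psi_1/T$ and $\Psi_2$ have the same reduced graph. We do not claim polynomial time for this isomorphism test.

### 4.2 Time-Ordered Covariates

Let $\mathbf L_1,\{X_1\},\dots,\mathbf L_m,\{X_m\},\mathbf L_{m+1}$ be disjoint sets of observed vertices, and let $\mathbf Y\subseteq\bigcup_i\mathbf L_i$. Write $\mathbf B_i$ for all vertices listed before $X_i$. Assume that $\mathbf B_i$ contains no descendant of $X_i$.

Let the policy $\pi_i$ read a set $\mathbf S_i\subseteq\mathbf B_i\cup\{X_1^*,\dots,X_i^*\}$. The extended g-formula is

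$$\Psi(\mathbf y)=\sum\prod_{i=1}^{m+1}P(\mathbf l_i\mid\mathbf b_{i-1},x_{i-1})\prod_{i=1}^mP(X_i=x_i^*\mid\mathbf b_i)\,\pi_i(x_i\mid\mathbf s_i),\tag{5}$$

where all slots except $\mathbf y$ are summed, and $\mathbf b_0,x_0$ are empty. The target $T$ is the law of $\mathbf Y$ under all $m$ policies.

Let $\mathcal G_i$ be obtained from $\mathcal G$ by applying only $\pi_{i+1},\dots,\pi_m$, with their inputs $X_1^*,\dots,X_i^*$ omitted. Let $\underline{\mathcal G}_i$ be $\mathcal G_i$ without the edges out of $X_i$.

**Theorem 3 (d-Separation Form).** *For Eq. (5), the following are equivalent:*

1. *$\Psi$ is valid for $T$.*
2. *For each $i=1,\dots,m$, the set $\mathbf B_i$ d-separates $X_i$ from $\mathbf Y\setminus\mathbf B_i$ in $\underline{\mathcal G}_i$.*
3. *$\Psi=T$ in all binary models.*
4. *$\Psi=T$ in all linear Gaussian models with linear Gaussian policies.*

The hybrid graphs and the sufficiency argument follow Pearl and Robins (1995), Dawid and Didelez (2010), and Richardson and Robins (2013). What we add is that validity of the marginal formula alone forces every separation. By Prop. 2, the equivalence with item 4 fails once the conditioning sets are arbitrary.

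## 5 Conclusion

Two graph operations decide the validity of sequential adjustment for arbitrary policy inputs, conditioning sets, weights and data sources (Thm. 1). They also characterize equality of formulas (Thm. 2). For time-ordered g-formulas with full history, the test is equivalent to $m$ d-separations (Thm. 3).

Outside the setting of Thm. 3, our counterexamples may use large state spaces, and we do not know whether binary ones always suffice in Thm. 1. We have not treated arbitrarily nested quotients of sums, or the search for a valid formula.

## A Proofs

### A.1 Proof of Theorems 1 and 2

Lemma S.1 gives soundness. Lemmas S.2 and S.3 show that distinct cells can be varied independently. This is an analogue, for normalized mechanisms, of the independence of connected subgraph densities (Erdős et al., 1979). Lemma S.4 then recovers a reduced graph from the poles of its value.

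The *value* of $(\mathcal N,\mathcal D)$ is the product of the atoms in $\mathcal N$, divided by the values of the cells in $\mathcal D$, and summed over the non-free slots of $\mathcal N$. A cell is *proper* if each interior slot is the head of exactly one atom and a tail of at least one.

**Lemma S.1 (Soundness).** *Every graph obtained from the unfolded graph of $\Psi$ by the two operations has value $\Psi$. In a reduced graph, all cells are proper.*

*Proof.* Each term equals the product of its atoms summed over its fresh slots. So the unfolded graph has value $\Psi$. It also satisfies the following invariant:

> Each non-free slot that occurs in $\mathcal N$, or on the boundary of a cell in $\mathcal D$, is the head of exactly one more atom in $\mathcal N$ than in $\mathcal D$.

This holds for fresh slots by construction, and for summed slots by Def. 1.

A pruned slot therefore occurs only once, as a head, and summing over it replaces its atom by $1$. The interior slots of a numerator cell occur nowhere else. Summing over them gives the value of the cell, which equals that of any matching denominator cell.

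Neither operation changes the difference of head counts for any other slot. So the invariant persists, no other summation slot disappears, and the value is preserved.

Denominator cells are proper because each fresh slot belongs to a strict ancestor of a vertex in $\mathbf A_j$. Numerator cells of a reduced graph are proper by the invariant and because pruning does not apply. ∎

**Notation.** Fix finite state spaces. A *signed model* assigns to each mechanism a real table that sums to one over its head. Signed models form an affine space $\Theta$, in which the models form a nonempty open set.

A collection of states is *spare* for $\theta\in\Theta$ if:

- every table vanishes when its head is spare;
- no table changes when a spare state in a tail is replaced by another spare state of the same type.

Any subcollection of a spare collection is spare.

A *ground cell* is a proper cell whose boundary slots have been replaced by states, called its *constants*. These need not be distinct. Matching ground cells are identified. The value $c(\theta)$ of a ground cell is a polynomial on $\Theta$. Its *size* $|c|$ is its number of atoms plus its number of interior slots.

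**Lemma S.2 (Perturbing One Cell).** *Let $c$ be a ground cell with multiset of atoms $E$. For an interior slot $s$, let $E_s$ consist of the atoms with tail $s$. Reserve the following distinct spare states of $\theta$, none a constant of $c$: one state $*$ of each type, and for each $s$ a set $\Omega_s$ of $2^{|E_s|}$ states of its type.*

*There are tables $\Delta_e$, one for the mechanism of each $e\in E$, and a number $\kappa>0$ depending only on $c$, with the following properties. Each $\Delta_e$ sums to zero over its head, and vanishes unless every argument is reserved or a constant of $c$. For every ground cell $c'$ with $|c'|\le|c|$ and no reserved constant,*

$$c'\Big(\theta+\sum_{e\in E}t_e\Delta_e\Big)=c'(\theta)+\kappa\,\mathbb 1[c'=c]\prod_{e\in E}t_e.\tag{A.1}$$

*Proof.* Identify $\Omega_s$ with $\{\pm1\}^{E_s}$. Define $\Delta_e$ as a product of one function for each argument of $e$:

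| Argument of $e$ | Function |
|---|---|
| interior tail $s$ | $\sigma\mapsto\sigma_e$ on $\Omega_s$, zero elsewhere |
| interior head $s$ | $\sigma\mapsto\prod_{g\in E_s}\sigma_g$ on $\Omega_s$, zero elsewhere |
| constant tail $a$ | $\mathbb 1_a$ |
| constant head $a$ | $\mathbb 1_a-\mathbb 1_*$ |

Both head functions sum to zero, the first because $E_s\neq\emptyset$.

Expand the left side of Eq. (A.1). Each atom of $c'$ chooses either its $\theta$-table or some $t_e\Delta_e$ for the same mechanism. Choosing only $\theta$-tables gives $c'(\theta)$. Any other choice is a nonempty partial map $\lambda$ from the atoms of $c'$ to $E$. Suppose that its contribution, summed over the interior of $c'$, is nonzero.

Let $\lambda(e')=e$, and let the interior slot $s$ occupy some position of $e$. The argument $s'$ in that position of $e'$ must take values in $\Omega_s$, so it is an interior slot. We say that $s'$ *lies over* $s$. The sets $\Omega_s$ are disjoint, so $s'$ lies over only one slot.

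The atom with head $s'$ cannot choose its $\theta$-table, which vanishes at spare heads. It must choose the atom of $c$ with head $s$. Now fix all other slots and sum over the value $\sigma\in\Omega_s$ of $s'$. The factors that contain $s'$ are as follows:

- the head atom contributes $\prod_{g\in E_s}\sigma_g$;
- each $\theta$-table with tail $s'$ is constant in $\sigma$;
- each other atom with tail $s'$ has chosen some $g\in E_s$ and contributes $\sigma_g$.

The sum vanishes unless every $g\in E_s$ has been chosen. Thus all atoms containing $s$ are in the image of $\lambda$. Since $c$ is connected, $\lambda$ is onto $E$, and some slot lies over each interior slot of $c$. This conclusion is immediate when $c$ is a single atom with no interior.

Because $|c'|\le|c|$, the map $\lambda$ is a bijection of atoms, and "lies over" is a bijection of interiors. Consider a position of $\lambda(e')$ that holds a constant. Its function vanishes on every $\Omega_s$, so $e'$ has no interior slot there. Since $*$ is not a constant of $c'$, the two constants agree. Hence $\lambda$ is a match and $c'=c$.

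Conversely, each matching bijection $\lambda$ contributes $\prod_s|\Omega_s|\prod_et_e$, and there is at least one when $c'=c$. ∎

**Lemma S.3 (Independence).** *For all $k$ and $\ell$ there is $L$ with the following property. Let $c_1,\dots,c_k$ be distinct ground cells of size at most $\ell$, and write $F=(c_1,\dots,c_k):\Theta\to\mathbb R^k$. Suppose $\theta$ has at least $L$ spare states of each type. Then:*

*(a) Every point of $\mathbb R^k$ equals $F(\theta')$ for some $\theta'$ at which the derivative of $F$ has rank $k$. All but at most $L$ spare states of each type remain spare for $\theta'$.*

*(b) $F$ maps every neighborhood of $\theta$ onto a neighborhood of $F(\theta)$.*

*Proof.* Order the cells by nondecreasing size, and remove their constants from the spare collection. Reserve disjoint sets of spare states for the cells as in Lemma S.2. The number of states used is bounded in terms of $k$ and $\ell$.

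Apply the perturbations in order, with a coefficient vector $t_j$ for $c_j$. Each perturbation vanishes when an argument is a spare state not reserved for it, so those states remain spare. By Eq. (A.1), later perturbations do not change $c_j$. The resulting signed model $\theta_t$ therefore satisfies

$$c_j(\theta_t)=\kappa_j\prod_et_{j,e}+g_j(t_1,\dots,t_{j-1}),$$

where $g_j$ is a polynomial with $g_j(0)=c_j(\theta)$.

For (a), set all but one coordinate of each $t_j$ to $1$ and solve successively. The Jacobian in the remaining coordinates is triangular with diagonal entries $\kappa_j$.

For (b), solve successively while giving all coordinates of $t_j$ the same absolute value. Then $t\to0$ as the prescribed point tends to $F(\theta)$. ∎

**Lemma S.4 (Completeness).** *Let $\mathcal H_1,\mathcal H_2$ be reduced graphs with the same free slots. There is $q$, depending only on these graphs, with the following property. If their values agree in all models on some state spaces with at least $q$ states per type, then the graphs coincide up to renaming non-free slots.*

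*Proof.* Let $b_i$ be the number of denominator cells of $\mathcal H_i$, counted with multiplicity, and assume $b_1\ge b_2$. Let $\rho_0$ assign distinct states to the pinned slots of $\mathcal H_1$, including all free slots. Call its image $R$.

Below, $\rho$ ranges over assignments of states to the pinned slots of $\mathcal H_i$ that agree with $\rho_0$ on the free slots. Let $N_i^\rho$ and $D_i^\rho$ be the products of the resulting numerator and denominator ground cells. We regard them as monomials with one indeterminate per ground cell, so $D_i^\rho$ has degree $b_i$. The hypothesis gives

$$\sum_\rho\frac{N_1^\rho(\theta)}{D_1^\rho(\theta)}=\sum_\rho\frac{N_2^\rho(\theta)}{D_2^\rho(\theta)}.\tag{A.2}$$

This rational identity holds on an open subset of $\Theta$, and hence wherever no denominator vanishes.

Every use of Lemma S.3 below involves a list of cells whose length and sizes are bounded in terms of $\mathcal H_1,\mathcal H_2$. Take one $L$ for all these uses, and put $q=2L+1$.

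*Step 1: isolate the denominators at $\rho_0$.* Let $d_1,\dots,d_k$ be the distinct ground cells in $D_1^{\rho_0}$, where possibly $k=0$. Start from the signed model in which every table is the point mass at one fixed state of its head type. All other states are spare.

Lemma S.3(a) gives $\theta^*$ at which all $d_j$ vanish, their derivatives are independent, and at least $L$ spare states of each type remain. By the analytic implicit function theorem, $\theta^*$ has an open neighborhood $O$ such that

$$Z=\{\theta\in O:d_1(\theta)=\dots=d_k(\theta)=0\}$$

is a connected real-analytic manifold on which these derivatives stay independent.

Let $d$ be any other ground cell in a denominator of Eq. (A.2). Lemma S.3(b), applied at $\theta^*$ to $d_1,\dots,d_k,d$, shows that $d$ is not identically zero on $Z$. Its zeros are therefore nowhere dense in $Z$. There are finitely many such $d$, so the set $Z'\subseteq Z$ where none of them vanishes is dense.

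*Step 2: compare the leading poles.* Fix $\theta\in Z'$ and $\tau\in(\mathbb R\setminus\{0\})^k$. Since the derivatives are independent, there are $\theta_\varepsilon\to\theta$ with $d_j(\theta_\varepsilon)=\varepsilon\tau_j$ for all $j$. Evaluate Eq. (A.2) at $\theta_\varepsilon$, multiply by $\varepsilon^{b_1}$, and let $\varepsilon\to0$.

A summand tends to zero unless its denominator is a monomial of degree $b_1$ in $d_1,\dots,d_k$. In that case it tends to $N_i^\rho(\theta)/D_i^\rho(\tau)$. We obtain an identity of Laurent polynomials in $\tau$. Comparing the coefficients of $1/D_1^{\rho_0}(\tau)$ gives

$$\sum_{\rho:\,D_1^\rho=D_1^{\rho_0}}N_1^\rho(\theta)=\sum_{\rho:\,D_2^\rho=D_1^{\rho_0}}N_2^\rho(\theta).\tag{A.3}$$

By continuity, this holds on all of $Z$.

*Step 3: compare the numerators.* Every pinned slot is free or on the boundary of a denominator cell. So each $\rho$ in Eq. (A.3) takes values in $R$, and the number of ground cells in that equation is bounded in terms of $\mathcal H_1,\mathcal H_2$.

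Apply Lemma S.3(b) at $\theta^*$ to these cells together with $d_1,\dots,d_k$. As $\theta$ ranges over $Z$, the values of the cells other than the $d_j$ cover an open set. Thus Eq. (A.3) is a formal polynomial identity once each $d_j$ is set to zero.

No cancellation applies to $\mathcal H_1$, and $\rho_0$ is injective. Hence $N_1^{\rho_0}$ contains no $d_j$. All coefficients on the left are nonnegative, so this monomial survives and must also occur on the right. There is therefore an assignment $\rho$ with

$$N_2^\rho=N_1^{\rho_0},\qquad D_2^\rho=D_1^{\rho_0}.\tag{A.4}$$

In particular, $b_2=b_1$. Moreover, $\rho$ is onto $R$, since each state in $R$ belongs to a free slot or is a constant of some $d_j$. So $\mathcal H_2$ has at least as many pinned slots as $\mathcal H_1$.

As $b_1=b_2$, the argument also applies with the graphs exchanged, which gives the reverse inequality. Thus $\rho$ is a bijection onto $R$. The map $\rho_0^{-1}\rho$, together with the matches of cells in Eq. (A.4), is the required renaming. ∎

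**Proof of Theorem 2.** By Lemma S.1, formulas with the same reduced graph have the same value. The converse follows from Lemmas S.1 and S.4. ∎

**Proof of Theorem 1.** The empty graph has value $1$, so Lemma S.1 gives (2) ⇒ (1). If (1) holds, every reduced graph of $\Psi/T$ has value $1$, and Lemma S.4 with the empty graph gives (3). Each operation deletes an atom of $\mathcal N$, so reduced graphs exist and (3) ⇒ (2).

The unfolded graph has size $O(n)$, so there are $O(n)$ steps. In each step, the cells and the prunable slots can be found in time $O(n)$. The mechanisms in a denominator cell are distinct, so they determine the only possible match with a given numerator cell. One comparison takes time linear in the two cells, and all comparisons take $O(n^2)$. The total is $O(n^3)$.

If the criterion fails, Lemma S.4 applies to all sufficiently large state spaces. It shows that $\Psi/T-1$, at some value of the free slots, is a nonzero rational function of the tables. Its zero set has measure zero. ∎

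### A.2 Proof of Proposition 3

After clearing denominators, $\Psi=T$ is a polynomial identity in the tables, so it holds for signed models. It therefore suffices to reproduce the observed laws of all regimes of the SCM by one signed model of $\mathcal G$. Evans (2018) proves a closely related statement for observational laws.

For an observed vertex $V$ with exogenous variables $\mathbf U_V$, let $R_V$ record the maps $\mathbf{pa}\mapsto f(\mathbf{pa},\mathbf U_V)$ for all structural functions $f$ of $V$. It takes finitely many values. Choose one of them as a reference value.

A *pattern* $p$ is a nonempty vertex set $S$, connected by bidirected edges, together with a non-reference value $\rho_V$ for each $V\in S$. Choose a bidirected spanning tree $\mathcal T_p$ of $S$. Also choose reals $a_{p,V}$ whose product over $V\in S$ is the joint cumulant of the indicators $\mathbb 1[R_V=\rho_V]$.

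Let the latent vertex of a bidirected edge $e$ consist of independent uniform signs $\xi_{p,e}$, one for each $p$ with $e\in\mathcal T_p$. For a non-reference value $\rho$, put

$$k_V(\rho)=\sum_{p\ni(V,\rho)}a_{p,V}\prod_{e\in\mathcal T_p:\,V\in e}\xi_{p,e}.$$

Define $k_V$ at the reference value so that it sums to one.

Expand $\mathbb E\prod_{V\in A}k_V(\rho_V)$ for a vertex set $A$ and non-reference values. A summand survives only if each sign in it occurs twice. So whenever a vertex chooses a pattern $p$, every vertex of $p$ lies in $A$ and chooses $p$. The result is the sum, over partitions of $A$ into connected sets, of the products of their cumulants.

Cumulants of disconnected sets vanish by the independence assumption. The moment–cumulant formula therefore gives

$$\mathbb E\prod_{V\in A}k_V(\rho_V)=\Pr(R_V=\rho_V\text{ for all }V\in A).$$

By linearity, this extends to reference values.

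Give the mechanism of a structural function $f$ the table $\sum_\rho k_V(\rho)\,\mathbb 1[\rho_f(\mathbf{pa})=v]$, where $\rho_f$ is the map that $\rho$ records for $f$. Keep the tables of policies and randomizations. Each regime uses at most one structural function of each $V$. Its observed law is therefore the same linear function of the two sides of the last display. ∎

### A.3 Proof of Theorem 3

The ancestral sets of $\mathbf B_1\subseteq\dots\subseteq\mathbf B_m$ are nested, and $X_i$ is not an ancestor of $\mathbf B_i$. So $\mathcal G$ has a topological order in which $\mathbf B_i$ precedes $X_i$ for every $i$. In particular, each $\mathcal G_i$ is acyclic.

Let $P_i$ be the law of $\mathcal G_i$, with $x_1^*,\dots,x_i^*$ supplied to the policies as constants. Write $\mathbf Y'_i=\mathbf Y\setminus\mathbf B_i$, and define

$$\Psi_i(\mathbf y)=\sum\Big[\prod_{j\le i}P(\mathbf l_j\mid\mathbf b_{j-1},x_{j-1})\,P(X_j=x_j^*\mid\mathbf b_j)\,\pi_j(x_j\mid\mathbf s_j)\Big]P_i(\mathbf y'_i\mid\mathbf b_i,x_i).$$

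Then $\Psi_m=\Psi$ and $\Psi_0=T$.

**Sufficiency.** We show that the $i$th separation implies $\Psi_{i-1}=\Psi_i$. Expand the last factor of $\Psi_{i-1}$ by the chain rule over $\mathbf L_i$, $X_i^*$ and $X_i$.

The first two new factors are observational, because no assigned treatment in $\mathcal G_{i-1}$ is an ancestor of $\mathbf B_i\cup\{X_i^*\}$. The third is $\pi_i$, because its conditioning set consists of non-descendants of $X_i$ and contains its parents. Hence $\Psi_{i-1}$ is $\Psi_i$ with the last factor replaced by $P_{i-1}(\mathbf y'_i\mid\mathbf b_i,x_i^*,x_i)$.

Fix $x_i$ and $x_1^*,\dots,x_i^*$. Let $Q$ be the law on $\underline{\mathcal G}_i$ in which the former children of $X_i$ read the constant $x_i$. Comparing the product formulas gives

$$\begin{aligned}P_i(\mathbf y'_i\mid\mathbf b_i,x_i)&=Q(\mathbf y'_i\mid\mathbf b_i,X_i=x_i),\\ P_{i-1}(\mathbf y'_i\mid\mathbf b_i,x_i^*,x_i)&=Q(\mathbf y'_i\mid\mathbf b_i,X_i=x_i^*).\end{aligned}$$

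In the second line, $\pi_i$ cancels because all its arguments are fixed. The $i$th separation makes the two right sides equal. The computation also holds for Gaussian densities, so (2) implies (1), (3) and (4).

**Necessity.** Since (1) implies (3), it remains to refute (3) and (4) when (2) fails. Let $i$ be the largest index at which it fails. By the preceding argument, $\Psi=\Psi_i$.

Choose a path in $\underline{\mathcal G}_i$ from $X_i$ to some $Y\in\mathbf Y'_i$ that is open given $\mathbf B_i$. For each collider, choose a directed *branch*, possibly of length zero, that ends at its first vertex in $\mathbf B_i$. Minimize the number of colliders, and then the total length of the branches.

As in the standard completeness argument for d-separation (Meek, 1995), the path and branches form a tree. Indeed, if a branch met the path again, rerouting along it would remove a collider or shorten a branch. If two branches met, rerouting along both would remove a collider.

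Let each mechanism of $\mathcal G_i$ depend only on its parents in this tree, and not on the constants $x_1^*,\dots,x_i^*$. Let $\pi_1,\dots,\pi_i$ ignore their inputs. No mechanism then depends on $X_i$, so $T$ does not depend on $\pi_i$. On the other hand, the mean of $Y$ under $\Psi_i$ is

$$\sum_{\mathbf b,x}\mu(\mathbf b)\,\pi_i(x)\,\mathbb E_{P_i}[Y\mid\mathbf B_i=\mathbf b,X_i=x],$$

for a probability law $\mu$ that does not depend on $\pi_i$. It thus suffices to make this conditional mean strictly monotone in $x$, in the same direction for all $\mathbf b$.

Given $\mathbf B_i=\mathbf b$, the non-colliders of the path, including its endpoints, form a Markov chain from $X_i$ to $Y$. Its law is proportional to a product of positive one-variable factors and one factor for each consecutive pair.

*Binary case.* Let each vertex equal $1$ with probability $(1+k)/4$, where $k$ is the sum of its parents in the tree. For a pair joined by an edge, the $2\times2$ factor has determinant $1/4$. For a pair joined through a collider, its entries have the form $a+b(u+v)$, where $u,v\in\{0,1\}$ and $b\ne0$. Its determinant is $-b^2$, whichever value is observed at the end of the branch. So the conditional joint table of $(X_i,Y)$ has a nonzero determinant whose sign does not depend on $\mathbf b$. This is the required monotonicity.

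*Gaussian case.* Use unit coefficients on the tree and unit noise variances. The conditional precision matrix of the chain is tridiagonal, has nonzero off-diagonal entries, and does not depend on $\mathbf b$. The corner entry of its inverse is therefore nonzero. So the conditional mean of $Y$ has a constant nonzero slope in $x$.

In both cases $\Psi$ varies with $\pi_i$ while $T$ does not. ∎
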